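# Uniform Convergence Analysis of the Fixed Point Function in Impulsive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Fixed Point (FP), or Tyler, covariance estimate solves $A=f_N(A)$, where $f_N$ is an average over $N$ independent, identically distributed data of dimension $m$. This paper asks how many data make $f_N(A)$ close to its mean for all positive definite $A$ at once, so that $A$ may be chosen after seeing the data. Errors are measured after whitening by $A$ and division by $m$. Although $A$ has $m^2$ parameters, the largest error in trace norm is shown to be $O(\sqrt{m/N})$ for every distribution. In complex compound Gaussian noise with $N\ge m$, this is also the order of the error at the true covariance matrix alone. For such noise, the exact order of the mean largest error is found in every Schatten $p$-norm. It is $\min(1,\kappa/m)^{1-1/p}\sqrt{m/N}$ when the condition number of $A$ relative to the truth is at most $\kappa$. The trace norm bound extends to groups of data sharing a texture and to M-estimates with suitably Lipschitz weights. Finally, an application is given to detection thresholds set on the training data.

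**Index Terms**

SIRV, Fixed Point estimate, Tyler's M-estimator, uniform law of large numbers, sample complexity, non-Gaussian noise.

## I. INTRODUCTION

Radar clutter is often too impulsive to be treated as Gaussian. A standard alternative is the *Spherically Invariant Random Vector* (SIRV), a Gaussian vector with a random power called the texture [1]. Its covariance structure is usually estimated by the FP estimate, which is Tyler's M-estimator [2] and was introduced in radar in [3], [4]. This estimate is computed by iterating a data-dependent function $f_N$ [5]. In learning theory, the same equation defines the radial isotropic position [6], which is used with arbitrary distributions [7].

The accuracy of the estimate has been studied in depth. Pascal, Forster, Ovarlez and Larzabal [8] analyzed its bias and obtained its asymptotic distribution by comparison with the *Theoretical Fixed Point* (TFP), the value of $f_N$ at the true covariance matrix. High-dimensional limits were found in [9], [10], and finite-sample bounds in [11], [12]. Lau and Ramachandran [13] proved that $O(m/\varepsilon^2)$ elliptical data give a small relative spectral error $\varepsilon$. These results concern the solution of the equation.

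In practice, however, $f_N$ is also evaluated at pilot estimates and early iterates. These matrices depend on the same data and may be far from the truth. The consistency proof in [8] itself invokes a law of large numbers that is uniform over all positive definite matrices. How many data does such a law require? We have found no answer in the literature. Counting parameters by Vapnik–Chervonenkis (VC) theory gives an error $O(m/\sqrt N)$, which asks for $N\gg m^2$.

This paper shows that $N\gg m$ suffices in trace norm, for every distribution, and determines the exact rates in SIRV noise. The reason is that a ratio of nonnegative quadratic forms is the probability that one random beam collects more power than another. A pair of beams has only $O(m)$ parameters.

The closest result known to us is that of Cheng, Hsieh and Yeh [14] on learning quantum measurements. It gives a sample size linear in $m$ for ratios whose denominator is fixed, which corresponds here to a single $A$. Reducing complexity by random projections or convex hulls is a familiar idea in margin theory [15], [16]. The race between exponential variables is classical, and its Poisson version is used in [17].

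Section II states the problem. Sections III, IV and V contain the main results: distribution-free bounds, exact rates in SIRV noise, and extensions. Section VI applies them to detection. Long proofs are deferred to the Appendices.

## II. PROBLEM FORMULATION

Throughout, $H$ is the conjugate transpose, $|\cdot|$ the Euclidean norm and $\preceq$ the Loewner order. The Schatten norm $\|\cdot\|_p$ is the trace, Frobenius or spectral norm for $p=1,2,\infty$. The letter $K$ denotes absolute constants that may change from line to line.

### A. Statistical Framework

The secondary data $c_1,\dots,c_N$ are independent nonzero vectors of $\mathbb C^m$, $m\ge2$, with common law $P$. Write
$$P\phi=\int\phi\,dP,\qquad P_N\phi=\frac1N\sum_{k=1}^N\phi(c_k).$$
If $\phi$ depends on the data, it is held fixed in $P\phi$.

The noise is a SIRV if $c=\sqrt\tau\,x$, with $x\sim\mathcal{CN}(0,M)$, $M$ positive definite, and $\tau>0$ independent of $x$. This model is assumed only in Section IV. Elsewhere $P$ is arbitrary, so real data are included.

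### B. The Fixed Point Function

Let $\mathcal D$ be the cone of positive definite $m\times m$ matrices. For $A\in\mathcal D$, set
$$f_N(A)=\frac mN\sum_{k=1}^N\frac{c_kc_k^H}{c_k^HA^{-1}c_k},\qquad f(A)=E[f_N(A)].$$
An FP estimate solves $f_N(\widehat M_{FP})=\widehat M_{FP}$, and $\widehat M_{TFP}=f_N(M)$. The object of study is
$$Z_N(A)=\frac1mA^{-1/2}\big(f_N(A)-f(A)\big)A^{-1/2}. \tag{1}$$
It is the difference of two nonnegative matrices of trace one, and it does not depend on the scale of $A$.

**Remark II.1.** Hypothesis (H1) in [8, Appendix B] states that $\sup_{A\in\mathcal D}\|f_N(A)-f(A)\|\to0$ in probability. A normalization is needed, since $f_N-f$ is homogeneous of degree one. Moreover, the law of large numbers used there applies to one $A$ at a time. The consistency of the FP estimate is not in doubt [2]. Under the normalization $\mathrm{Tr}(A)=m$, one has $\|f_N(A)-f(A)\|_1\le m^2\|Z_N(A)\|_1$, so Theorem III.1 supplies (H1).

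## III. DISTRIBUTION-FREE ANALYSIS

Let $\mathcal F$ be the class of functions
$$\phi(c)=\frac{c^HR_1c}{c^H(R_0+R_1)c},\qquad R_0,R_1\succeq0,$$
with $0/0=0$. Let $\mathcal C$ be the class of sets
$$C_{u,v}=\{c:|u^Hc|^2>|v^Hc|^2\},\qquad u,v\in\mathbb C^m.$$
Since $\mathcal C$ is defined by one polynomial inequality with $4m$ real parameters, its VC dimension is at most $Km$ (Appendix A).

**Proposition III.1 (Two-beam representation)**

*Let $\phi\in\mathcal F$, and let $u\sim\mathcal{CN}(0,R_1)$ and $v\sim\mathcal{CN}(0,R_0)$ be independent. Then, for every $c$,*
$$\phi(c)=Pr(c\in C_{u,v}). \tag{2}$$

*Proof:* Put $a=c^HR_1c$ and $b=c^HR_0c$. The pair $(|u^Hc|^2,|v^Hc|^2)$ is distributed as $(ae_1,be_0)$, with $e_0,e_1$ independent standard exponential variables. The probability that $ae_1>be_0$ is $a/(a+b)$, and it is $0$ if $a=b=0$. ∎

**Theorem III.1 (Uniform convergence in trace norm)**

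*For every sample,*
$$\sup_{A\in\mathcal D}\|Z_N(A)\|_1\le2\sup_{C\in\mathcal C}|P_N(C)-P(C)|. \tag{3}$$
*Consequently, for every $P$, $N\ge1$ and $t\ge1$, with probability at least $1-e^{-t}$,*
$$\sup_{A\in\mathcal D}\|Z_N(A)\|_1\le K\sqrt{\frac{m+t}N}, \tag{4}$$
*and the mean of this supremum is at most $K\sqrt{m/N}$.*

*Proof:* Since $Z_N(A)$ has zero trace, $\|Z_N(A)\|_1=2\,\mathrm{Tr}(\Pi Z_N(A))$, where $\Pi$ projects onto its positive eigenspaces. For any orthogonal projector $\Pi$,
$$\mathrm{Tr}(\Pi Z_N(A))=(P_N-P)\phi, \tag{5}$$
where $\phi\in\mathcal F$ has $R_1=A^{-1/2}\Pi A^{-1/2}$ and $R_0=A^{-1}-R_1$. By (2) and Fubini's theorem, (5) is an average over $(u,v)$ of $P_N(C_{u,v})-P(C_{u,v})$. This proves (3). Lemma A.1 gives (4), and integrating the tail gives the bound on the mean. ∎

**Corollary III.1 (Whitening of new data)**

*On the event (4), every FP estimate $\widehat M$ satisfies*
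$$\frac1m\big\|\widehat M^{-1/2}f(\widehat M)\widehat M^{-1/2}-I\big\|_1\le K\sqrt{\frac{m+t}N}.$$

*Proof:* Take $A=\widehat M$ in (4). ∎

Thus an FP estimate built from $O(m/\varepsilon^2)$ data puts the whole population in radial isotropic position, up to $\varepsilon$ in normalized trace norm. No moment or shape assumption is involved. A relative bound valid in every direction costs more.

**Theorem III.2 (Uniform relative error)**

*Let $0<\varepsilon<1$, $0<\rho\le m/2$ and $t\ge1$.*

1) *For every $P$, if $N\ge Km\,(m\log(m/\rho)+t)/(\rho\varepsilon^2)$, then with probability at least $1-e^{-t}$, for all $A\in\mathcal D$,*
$$-\varepsilon\big(f(A)+\rho A\big)\preceq f_N(A)-f(A)\preceq\varepsilon\big(f(A)+\rho A\big). \tag{6}$$

2) *If $P$ gives zero mass to every complex hyperplane through the origin and $m-1\le N<m(m-1)/(\rho\varepsilon)$, then for every sample (6) fails at some $A$.*

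*Proof:* 1) Apply (11) of Appendix A to $\mathcal C$, with $\nu=\rho/m$ and $\alpha=\varepsilon/4$. This gives $|P_N(C)-P(C)|\le\varepsilon(P(C)+\nu)$ for all $C\in\mathcal C$. Averaging by (2) gives $|(P_N-P)\phi|\le\varepsilon(P\phi+\nu)$ for all $\phi\in\mathcal F$. By (5) with projectors of rank one, this is (6).

2) Choose $v\ne0$ orthogonal to $c_1,\dots,c_{m-1}$, and $w$ orthogonal to none of them. Put
$$A_s^{-1}=ww^H+s\,vv^H+s^{-1}I,\qquad \phi_s(c)=\frac{|w^Hc|^2}{c^HA_s^{-1}c}\in[0,1].$$
Since $w^HA_sw\le1$, testing (6) on $w$ gives $m(P_N-P)\phi_s\le\varepsilon(mP\phi_s+\rho)$. As $s\to\infty$, $\phi_s$ tends to $1$ at $c_1,\dots,c_{m-1}$ and to $0$ $P$-almost everywhere. Hence (6) for all $A$ would force $m(m-1)/N\le\varepsilon\rho$. ∎

**Corollary III.2 (Damped iterations)**

*Assume that (6) holds on $\mathcal D$. From any starting point $A_0=B_0\in\mathcal D$, which may depend on the data, define*
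$$A_{j+1}=\frac{f_N(A_j)+\rho A_j}{1+\rho},\qquad B_{j+1}=\frac{f(B_j)+\rho B_j}{1+\rho}.$$
*Then $(1-\varepsilon)^jB_j\preceq A_j\preceq(1+\varepsilon)^jB_j$ for all $j$.*

*Proof:* The map $A\mapsto f(A)+\rho A$ is increasing and homogeneous of degree one. Use (6) and induction. ∎

## IV. EXACT RATES IN SIRV NOISE

### A. Notations

For $1\le\kappa\le\infty$, let $\mathcal D_\kappa$ be the set of $A\in\mathcal D$ such that $M^{-1/2}AM^{-1/2}$ has condition number at most $\kappa$. Thus $\mathcal D_1$ consists of the multiples of $M$, and $\mathcal D_\infty=\mathcal D$. Define
$$\mathcal E_N(p,\kappa)=E\Big[\sup_{A\in\mathcal D_\kappa}\|Z_N(A)\|_p\Big].$$

### B. Results

**Theorem IV.1 (Exact order of the uniform error)**

*There is an absolute constant $K$ such that, for every complex SIRV, all $N\ge m\ge2$ and all $p,\kappa\in[1,\infty]$,*
$$\frac1K\le\frac{\mathcal E_N(p,\kappa)}{\min(1,\kappa/m)^{1-1/p}\sqrt{m/N}}\le K. \tag{7}$$

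*Proof:* See Appendices B and C. ∎

### C. Synthesis

Table I lists the three usual norms.

**TABLE I. Order of the mean uniform error in SIRV noise ($N\ge m$)**

| Norm | $A=M$ (TFP) | $A\in\mathcal D_\kappa$, $\kappa\le m$ | $A\in\mathcal D$ |
|---|---|---|---|
| Trace | $\sqrt{m/N}$ | $\sqrt{m/N}$ | $\sqrt{m/N}$ |
| Frobenius | $1/\sqrt N$ | $\sqrt{\kappa/N}$ | $\sqrt{m/N}$ |
| Spectral | $1/\sqrt{mN}$ | $\kappa/\sqrt{mN}$ | $\sqrt{m/N}$ |

- In trace norm, uniformity over the whole cone costs only a constant factor relative to the TFP benchmark. In particular, the rate in Theorem III.1 is optimal.
- In every Schatten norm, the order of the error stops growing once $\kappa$ reaches $m$.
- Over the whole cone, three sample sizes appear. A small fixed error in trace norm takes order $m$ data. The relative bound (6), with $\rho=1$ and fixed $\varepsilon$, takes order $m^2$ up to a factor $\log m$. A small fixed spectral error for $A^{-1/2}(f_N(A)-f(A))A^{-1/2}$ takes order $m^3$.

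## V. EXTENSIONS

### A. Shared Textures

When the data come in groups that share a texture [18], each $c_kc_k^H$ is replaced by the sum $W_k$ of such matrices over a group. Proposition III.1 no longer applies, because $u^HW_ku$ is not exponentially distributed. The rate is nevertheless unchanged, whatever the size of the groups.

**Theorem V.1 (Data of arbitrary rank)**

*Let $W_1,\dots,W_N$ be independent, nonzero, nonnegative definite $m\times m$ matrices with any common law $P$. Then*
$$E\left[\sup_{A\in\mathcal D}\left\|(P_N-P)\frac{A^{-1/2}WA^{-1/2}}{\mathrm{Tr}(A^{-1}W)}\right\|_1\right]\le K\sqrt{\frac mN}.$$

*Proof:* See Appendix D. ∎

### B. Other M-Estimates

The scatter equations of Maronna [19] involve a location $\mu\in\mathbb C^m$ and a function $\psi$ of the squared Mahalanobis distance. Put $y=A^{-1/2}(c-\mu)$.

**Theorem V.2 (General weights and unknown location)**

*Assume that $\psi(0)=0$ and that, for some $b,L>0$,*
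$$|\psi(s)-\psi(s')|\le L\left|\frac s{s+b}-\frac{s'}{s'+b}\right|\qquad\text{for all }s,s'\ge0.$$
*Then, for every $P$,*
$$E\left[\sup_{A\in\mathcal D,\ \mu\in\mathbb C^m}\left\|(P_N-P)\,\psi(|y|^2)\frac{yy^H}{|y|^2}\right\|_1\right]\le KL\sqrt{\frac mN}.$$

*Proof:* See Appendix E. ∎

Student's function $\psi(s)=(m+b)s/(s+b)$ has $L=m+b$. Huber's function $\psi(s)=\min(s,b)$ has $L=4b$.

## VI. APPLICATION TO DETECTION

For a steering vector $q\ne0$, the normalized matched filter [20] uses the statistic
$$\Lambda_{A,q}(c)=\frac{|q^HA^{-1}c|^2}{(q^HA^{-1}q)(c^HA^{-1}c)},$$
or equivalently $T_{A,q}=\Lambda_{A,q}/(1-\Lambda_{A,q})\in[0,\infty]$. Suppose that the noise law is unknown, and that the same secondary data are used to choose $A$, $q$ and the threshold.

**Theorem VI.1 (Thresholds with a margin)**

*Let $0<\gamma\le1$ and $t>0$. For every $P$, with probability at least $1-e^{-t}$, for all $A\in\mathcal D$, $q\ne0$ and $\lambda>0$,*
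$$P\big(T_{A,q}>(1+\gamma)\lambda\big)\le P_N\big(T_{A,q}>\lambda\big)+\frac K\gamma\sqrt{\frac mN}+\sqrt{\frac t{2N}}. \tag{8}$$

*Proof:* See Appendix E. ∎

The bound is additive, so it says nothing about false alarm rates below its error term. The margin $\gamma$ cannot be dispensed with.

**Proposition VI.1 (Thresholds without a margin)**

*The sets $\{T_{A,q}>1\}$ shatter $m^2-1$ points. If $P$ is uniform on these points and $N\le(m^2-1)/2$, then for every sample some $(A,q)$ satisfies*
$$P_N(T_{A,q}>1)=0,\qquad P(T_{A,q}>1)\ge1/2. \tag{9}$$

*Proof:* Let $J=\mathrm{diag}(1,-1,\dots,-1)$, and consider the vectors $c=(1,w)$ with $|w|=1$. They satisfy $c^HJc=0$. Comparing $w$ with $-w$ shows that any Hermitian form vanishing on all of them is a multiple of $J$. Hence $m^2-1$ of them have linearly independent matrices $cc^H$.

Any signs can therefore be prescribed for $c^H(J+G)c$ at these points, with $G$ Hermitian and arbitrarily small. For small $G$, $J+G=B^HJB$ with $B$ invertible. Take $A^{-1}=B^HB$, and let $q$ be the first column of $B^{-1}$. Then $T_{A,q}(c)>1$ if and only if $c^H(J+G)c>0$. For (9), give a positive sign exactly to the unobserved points. ∎

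Since $\Lambda_{A,q}\in\mathcal F$, the pseudo-dimension of $\mathcal F$ is at least $m^2-1$. Theorem III.1 therefore cannot be obtained by applying a VC bound to $\mathcal F$ directly.

## VII. CONCLUSION

The fixed point function converges uniformly over all positive definite matrices at the rate $\sqrt{m/N}$ in normalized trace norm, for every distribution. In complex SIRV noise with $N\ge m$, this matches the error of the TFP, and the cost of uniformity has been determined in every Schatten norm and for every condition number.

The constants are not explicit, and no simulations are reported. A gap of order $\varepsilon^{-1}\log(m/\rho)$ also remains between the two parts of Theorem III.2.

## APPENDIX A
## VC BOUNDS AND LEMMA A.1

Two published results are used. All classes of sets below are semialgebraic, so the usual measurability conditions hold.

Goldberg and Jerrum [21] consider classes defined by a fixed Boolean formula in $s$ polynomial inequalities, of degree at most $D$ in the point and in $k$ real parameters. Such a class has VC dimension at most
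$$2k\log_2(8eDs). \tag{10}$$

Li, Long and Srinivasan [22] proved the following, with an absolute constant $K_0$. Let a class have VC dimension at most $d$, with $d\ge1$. Let $0<\alpha,\nu\le1/2$, $t\ge1$ and
$$N\ge K_0\frac{d\log(1/\nu)+t}{\alpha^2\nu}.$$
Then, with probability at least $1-e^{-t}$, every set in the class satisfies $|P_N(C)-P(C)|\le\alpha(P_N(C)+P(C)+\nu)$. As $\alpha\le1/2$, this implies
$$|P_N(C)-P(C)|\le4\alpha\,(P(C)+\nu). \tag{11}$$

**Lemma A.1**

*For such a class and $t\ge1$, with probability at least $1-e^{-t}$,*
$$\sup_C|P_N(C)-P(C)|\le K\sqrt{(d+t)/N}.$$
*Moreover, there is a random variable $\Xi$ with $E[\Xi]\le K$ such that, for all $C$ in the class,*
$$|P_N(C)-P(C)|\le\Xi\sqrt{d/N}\,\Big(P(C)^{1/4}+(d/N)^{1/6}\Big). \tag{12}$$

*Proof:* Put $\theta_t=(d+t)/N$. We show that, with probability at least $1-e^{-t}$, for all $C$,
$$|P_N(C)-P(C)|\le K\sqrt{\theta_t}\,\big(P(C)^{1/4}+\theta_t^{1/6}\big). \tag{13}$$
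Let $\nu_*=(16K_0\theta_t)^{2/3}$. If $\nu_*>1/2$, then (13) is trivial.

Otherwise, for each $j\ge1$ with $\nu_j=2^{-j}\ge\nu_*$, apply (11) with $\nu_j$, $t+j$ and $\alpha_j=2\sqrt{K_0\theta_t}\,\nu_j^{-3/4}\le1/2$. The condition on $N$ holds because
$$d\log(1/\nu_j)+t+j\le2j(d+t)\le4\nu_j^{-1/2}(d+t).$$
The failure probabilities sum to less than $e^{-t}$. Given $C$, take the smallest $\nu_j\ge\max(P(C)/2,\nu_*)$. Then (11) bounds the deviation by $12\alpha_j\nu_j=24\sqrt{K_0\theta_t}\,\nu_j^{1/4}$, which gives (13).

The first assertion follows from (13) if $\theta_t\le1$, and is trivial otherwise. Since $\theta_t\le(1+t)d/N$, the smallest $\Xi$ satisfying (12) exceeds $K(1+t)^{2/3}$ with probability at most $e^{-t}$. Hence $E[\Xi]\le K$. ∎

## APPENDIX B
## LEMMA B.1

In Appendices B and C, $z_1,\dots,z_N$ are independent and uniform on the unit sphere of $\mathbb C^m$, and $P$, $P_N$ refer to these vectors. Set $\theta=m/N\le1$ and
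$$Y(\omega)=m\,(P_N-P)\big(\omega(z)\,zz^H\big).$$

**Lemma B.1**

*There is an absolute constant $K_1$ such that, for $0<\eta\le1$,*
$$E\Big[\sup_{\omega\in\mathcal F,\ P\omega\le\eta}\|Y(\omega)\|_\infty\Big]\le K_1\sqrt\theta\,\big(\eta^{1/8}+\theta^{1/8}\big).$$

*Proof:* Let $a_w(z)=m|w^Hz|^2$, so that $\|Y(\omega)\|_\infty=\sup_{|w|=1}|(P_N-P)(\omega a_w)|$. For $|w|=1$,
$$P(a_w^j)=\frac{j!\,m^j}{m(m+1)\cdots(m+j-1)}\le j!.$$
Hence $P(e^{a_w/2})\le2$ and $P(a_w>s)\le2e^{-s/2}$. Put $s_0=8\log(e/\theta)$ and split $a_w=\min(a_w,s_0)+(a_w-s_0)_+$.

*Bounded part.* By (2),
$$\omega\min(a_w,s_0)=E_{u,v}\int_0^{s_0}\mathbf 1_{C_{u,v}\cap\{a_w>s\}}\,ds.$$
By (10), these intersections form a class of VC dimension at most $Km$. Each has probability at most $(2P(C_{u,v}))^{1/2}e^{-s/4}$, and $E_{u,v}P(C_{u,v})=P\omega\le\eta$. Thus (12) and Jensen's inequality give, for all $w$ and $\omega$,
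$$\big|(P_N-P)\big(\omega\min(a_w,s_0)\big)\big|\le K\,\Xi\sqrt\theta\,\big(\eta^{1/8}+s_0\theta^{1/6}\big).$$
Moreover, $s_0\theta^{1/6}\le K\theta^{1/8}$.

*Unbounded part.* Let $V=\sup_{|w|=1}P_N(a_w-s_0)_+$. Since $0\le\omega\le1$, this part contributes at most $V+E[V]$.

Take a $1/2$-net $\mathcal N$ of the sphere with at most $5^{2m}$ points. The convex hull of $2\mathcal N$ contains the unit ball, and $w\mapsto P_N(a_w-s_0)_+$ is convex. Therefore $V\le\max_{w\in\mathcal N}P_N(4a_w-s_0)_+$. For each $w\in\mathcal N$,
$$P\big(e^{(4a_w-s_0)_+/8}\big)\le1+2e^{-s_0/8}\le1+\theta.$$
It follows that $E[e^{NV/8}]\le5^{2m}e^{N\theta}$. By Jensen's inequality, $E[V]\le K\theta\le K\theta^{5/8}$. ∎

## APPENDIX C
## PROOF OF THEOREM IV.1

The vectors $z_k=M^{-1/2}c_k/|M^{-1/2}c_k|$ are independent and uniform on the sphere. Scale $A$ so that $Q=M^{1/2}A^{-1}M^{1/2}$ has smallest eigenvalue $1$. Then $A\in\mathcal D_\kappa$ means $Q\preceq\kappa I$. Writing $A^{-1/2}M^{1/2}=UQ^{1/2}$ with $U$ unitary gives
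$$Z_N(A)=\frac1mUQ^{1/2}\,Y(\omega_Q)\,Q^{1/2}U^H,\qquad\omega_Q(z)=\frac{z^Hz}{z^HQz}\in\mathcal F. \tag{14}$$

*Upper bound.* Theorem III.1 gives $\mathcal E_N(\infty,\kappa)\le\mathcal E_N(1,\kappa)\le K\sqrt\theta$. Lemma B.1 with $\eta=1$ and (14) give $\mathcal E_N(\infty,\kappa)\le K(\kappa/m)\sqrt\theta$. The upper bound in (7) follows from $\|Z\|_p\le\|Z\|_1^{1/p}\|Z\|_\infty^{1-1/p}$ and Hölder's inequality.

*The TFP error.* Let $\Delta=Y(1)=M^{-1/2}\widehat M_{TFP}M^{-1/2}-I$. It is the average of the centered matrices $X_k=mz_kz_k^H-I$, which satisfy $E[X_k^2]=(m-1)I$ and $\mathrm{Tr}(X_k^4)\le m^4$. Using $|\mathrm{Tr}(X_1X_2X_1X_2)|\le\mathrm{Tr}(X_1^2X_2^2)$, we get
$$E\|\Delta\|_2^2=\frac{m(m-1)}N\ge\frac{m^2}{2N},\qquad E\|\Delta\|_4^4\le\frac{Nm^4+3N^2m^3}{N^4}\le\frac{4m^3}{N^2}.$$
Hölder's inequality gives $E\|\Delta\|_2^2\le(E\|\Delta\|_1)^{2/3}(E\|\Delta\|_4^4)^{1/3}$, and so
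$$E\|\Delta\|_1\ge m\sqrt\theta/6. \tag{15}$$

Let $\sigma_j$ be the sum of the $j$ largest eigenvalues of $\Delta$. This sequence is concave, vanishes at $j=0$ and $j=m$, and has maximum $\|\Delta\|_1/2$. Hence
$$\sigma_r\ge\frac r{2m}\|\Delta\|_1\qquad\text{for }r\le m/2. \tag{16}$$

*Lower bound.* Fix an absolute constant $\eta\in(0,1/2]$ with $2K_1\eta^{1/8}\le1/24$. Since $Z_{N+1}$ is the average of its leave-one-out versions, $\mathcal E_N$ is nonincreasing in $N$. At the price of a constant factor, we may therefore assume $\theta\le\eta$.

Suppose first that $\kappa\le\eta m$. Let $r=\lfloor\eta m/\kappa\rfloor$, so that $\eta m/(2\kappa)\le r\le\eta m/\kappa\le m/2$. Let $\Pi$ project onto $r$ leading eigenvectors of $\Delta$, and take $Q=I+(\kappa-1)\Pi$. Then
$$1-\omega_Q=\frac{(\kappa-1)z^H\Pi z}{z^HQz}\in\mathcal F,\qquad P(1-\omega_Q)\le\frac{\kappa r}m\le\eta.$$
We have $Y(\omega_Q)=\Delta-Y(1-\omega_Q)$ and $Q^{1/2}\Pi Q^{1/2}=\kappa\Pi$. Hence (14) and (16) give, for the corresponding $A\in\mathcal D_\kappa$,
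$$r^{1-1/p}\|Z_N(A)\|_p\ge\frac\kappa m\mathrm{Tr}\big(\Pi Y(\omega_Q)\big)\ge\frac{\kappa r}m\left(\frac{\|\Delta\|_1}{2m}-\sup_{\omega\in\mathcal F,\ P\omega\le\eta}\|Y(\omega)\|_\infty\right).$$
By (15) and Lemma B.1, the last bracket has mean at least $\sqrt\theta/24$. Therefore
$$\mathcal E_N(p,\kappa)\ge\frac\eta{48}\Big(\frac\kappa m\Big)^{1-1/p}\sqrt\theta.$$

If $\kappa>\eta m\ge1$, apply this bound to $\mathcal D_{\eta m}\subset\mathcal D_\kappa$ to get $\mathcal E_N(p,\kappa)\ge\eta^2\sqrt\theta/48$. Finally, if $\eta m<1$, take $A=M$. Then $\|Z_N(M)\|_p\ge\|\Delta\|_1/m^2$, and (15) gives $\mathcal E_N(p,\kappa)\ge\eta\sqrt\theta/6$. ∎

## APPENDIX D
## PROOF OF THEOREM V.1

Assume $\theta=m/N\le1$, the other case being trivial. As in (5), it suffices to bound $(P_N-P)\phi$ uniformly over the functions
$$\phi(W)=\frac{\mathrm{Tr}(R_1W)}{\mathrm{Tr}((R_0+R_1)W)},\qquad R_0,R_1\succeq0,\quad R_0+R_1\in\mathcal D.$$

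*A Poisson race.* Let $\Gamma_1<\Gamma_2<\cdots$ be a Poisson process of rate one. Let the $s_j$ be fair bits and $g_j\sim\mathcal{CN}(0,I)$, all independent, and set $u_j=\Gamma_j^{-1/2}R_{s_j}^{1/2}g_j$. For fixed $W$, define
$$\xi_j=\frac{2\,g_j^HR_{s_j}^{1/2}WR_{s_j}^{1/2}g_j}{\mathrm{Tr}((R_0+R_1)W)}.$$
Then $E[\xi_j]=1$ and $E[\xi_js_j]=\phi(W)$. Given $s_j$, the variable $\xi_j$ is a nonnegative combination of standard exponentials with total weight at most $2$. Hence $E[\xi_j^6]\le2^6\,6!$.

By the mapping theorem, the ratios $\Gamma_j/\xi_j$ with $\xi_j>0$ form a Poisson process of rate one. Its marks $(\xi_j,s_j)$ are independent and follow the law of $(\xi_1,s_1)$ reweighted by $\xi_1$. Let $j_*$ be the almost surely unique index that minimizes $\Gamma_j/\xi_j$, or equivalently maximizes $u_j^HWu_j$. Then
$$Pr(s_{j_*}=1)=\phi(W),\qquad E[\Gamma_{j_*}^5]=5!\,E[\xi_1^6]\le K.$$
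Consequently, uniformly in $W$, $R_0$ and $R_1$,
$$Pr(j_*>n)\le Pr(\Gamma_{j_*}>n/2)+Pr(\Gamma_n\le n/2)\le Kn^{-5}. \tag{17}$$

*Truncation.* Define the random set
$$C_n=\Big\{W:\ \max_{j\le n}s_j\,u_j^HWu_j>\max_{j\le n}(1-s_j)\,u_j^HWu_j\Big\},$$
and let $\phi_n(W)=Pr(W\in C_n)$. When $j_*\le n$, one has $\mathbf 1_{C_n}(W)=s_{j_*}$. By (17), for every $W$,
$$|\phi(W)-\phi_n(W)|\le Kn^{-5},\qquad Pr(W\in C_n\triangle C_{2n})\le Kn^{-5}.$$

The sets $C_{2n}\setminus C_n$ and $C_n\setminus C_{2n}$ are defined by at most $4n^2$ polynomial inequalities. Their parameters are the vectors $s_ju_j$ and $(1-s_j)u_j$, $j\le2n$, that is, $8mn$ real numbers. By (10), they lie in a fixed class of VC dimension at most $Kmn^2$. Then (12) and Jensen's inequality give
$$E\Big[\sup_{R_0,R_1}|(P_N-P)(\phi_{2n}-\phi_n)|\Big]\le K\sqrt\theta\,\big(n^{-1/4}+n^{4/3}\theta^{1/6}\big). \tag{18}$$

*Summation.* Let $n_0$ be the smallest power of two that is at least $\theta^{-1/10}$. The sum of (18) over the powers of two below $n_0$ is at most $K\sqrt\theta\,(1+\theta^{1/30})$. The term $\phi_1$ contributes at most $K\sqrt\theta$ by Lemma A.1. The remainder $\phi-\phi_{n_0}$ is bounded by $Kn_0^{-5}\le K\sqrt\theta$. ∎

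## APPENDIX E
## PROOFS OF THEOREMS V.2 AND VI.1

For a class $\mathcal G$ of real functions and independent random signs $\epsilon_k$, let
$$\mathcal R(\mathcal G)=E\sup_{g\in\mathcal G}\Big|\frac1N\sum_k\epsilon_kg(c_k)\Big|.$$
We use the symmetrization and contraction inequalities [23, Lemma 6.3 and Theorem 4.12]:

- $E\sup_{\mathcal G}|(P_N-P)g|\le2\mathcal R(\mathcal G)$.
- If $|g|\le1$ on $\mathcal G$, then $\mathcal R(\mathcal G)\le2E\sup_{\mathcal G}|(P_N-P)g|+N^{-1/2}$.
- If $h$ is $L$-Lipschitz and $h(0)=0$, then $\mathcal R(h\circ\mathcal G)\le2L\,\mathcal R(\mathcal G)$.

By (2), Lemma A.1 and the second inequality,
$$\mathcal R(\mathcal F)\le\mathcal R(\mathcal C)\le K\sqrt{m/N}. \tag{19}$$

*Theorem V.2.* Any Hermitian $X$ satisfies $\|X\|_1\le2\sup_\Pi|\mathrm{Tr}(\Pi X)|$, where $\Pi$ runs over orthogonal projectors. It therefore suffices to consider the functions $h(\phi_1)\phi_2$, where
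$$\phi_1=\frac{|y|^2}{|y|^2+b},\qquad\phi_2=\frac{y^H\Pi y}{|y|^2},\qquad h\Big(\frac s{s+b}\Big)=\psi(s).$$
As functions of $(c,1)\in\mathbb C^{m+1}$, both $\phi_1$ and $\phi_2$ belong to $\mathcal F$. The function $h$ is $L$-Lipschitz and $h(0)=0$. Put $g=h(\phi_1)/L\in[-1,1]$ and write
$$g\phi_2=\tfrac14\big[(g+\phi_2)^2-(g-\phi_2)^2\big].$$
The square is $4$-Lipschitz on $[-2,2]$. Symmetrization, contraction and (19) in dimension $m+1$ give the result. ∎

*Theorem VI.1.* The function $\phi=\Lambda_{A,q}/(\Lambda_{A,q}+\lambda(1-\Lambda_{A,q}))$ belongs to $\mathcal F$. If $T_{A,q}\le\lambda$, then $\phi\le1/2$. If $T_{A,q}>(1+\gamma)\lambda$, then $\phi\ge1/2+\gamma/6$.

Let $h$ be $0$ below $1/2$, $1$ above $1/2+\gamma/6$, and linear in between. Then
$$P\big(T_{A,q}>(1+\gamma)\lambda\big)-P_N(T_{A,q}>\lambda)\le\sup_{\phi\in\mathcal F}(P-P_N)h(\phi).$$
By symmetrization, contraction and (19), the right side has mean at most $K\gamma^{-1}\sqrt{m/N}$. Changing one datum changes it by at most $1/N$, so the bounded differences inequality gives (8). ∎
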